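# Which Activation Functions Keep Nonoverlapping Networks Learnable from Examples and Membership Queries?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hancock, Golea, and Marchand showed that threshold networks of fan-out one can be PAC learned with membership queries, even when the architecture is unknown. We ask which other activation functions have this property, keeping their rule that queries use only observed input values. Under cryptographic assumptions, the only continuous, piecewise smooth ones that do are affine. Revealing the architecture changes the answer. Among such activations that are monotone and have no interior plateau, learning is then possible exactly for the ramps, such as ReLU and hard tanh. Ramp networks of any depth are learned, under any distribution, by a single linear program. Leaky ReLU networks remain hard, and sigmoid networks remain hard with one hidden layer.

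**Keywords:** Nonoverlapping networks, activation functions, PAC learning, membership queries, cryptographic hardness

## 1. Introduction

Few classes of deep networks are known to be learnable under every distribution. One is the class of *nonoverlapping* perceptron networks, in which each input and each hidden unit feeds only one node. Hancock, Golea, and Marchand (1994) learn both the weights and the architecture of such a network from examples and membership queries. Their queries give each variable a value that it takes somewhere in the sample, so a boolean attribute stays boolean.

Here we ask whether that theorem is due to the absence of overlap or to the threshold unit. What happens if the hidden units are sigmoids or rectifiers?

Earlier work suggests that the absence of overlap should suffice. Read-once formulas are learnable with queries over AND, OR, and NOT (Angluin, Hellerstein, and Karpinski, 1993), over arithmetic gates, and over symmetric or bounded fan-in gates (Bshouty, Hancock, and Hellerstein, 1995a, 1995b). Without queries, one removes overlap from a hard class by giving each occurrence of a variable its own copy (Kearns, Li, Pitt, and Valiant, 1987). Queries defeat that reduction by making the copies disagree. The known repairs read each copy two or three times in order to test for agreement (Angluin and Kharitonov, 1995; Bshouty *et al.*, 1995b).

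For continuous activations, Schmitt (1999) studied the sample complexity of nonoverlapping networks. The closest query algorithms learn ReLU networks with one or two hidden layers, under distributional or regularity assumptions (Chen, Klivans, and Meka, 2021; Daniely and Granot, 2021). They allow overlap, but need real-valued outputs at arbitrary real inputs. The query lower bound of Chen, Gollakota, Klivans, and Meka (2022) uses overlapping networks with several hidden layers. We know of no earlier lower bound for nonoverlapping neural networks that allows both examples and queries.

The answer turns out to depend sharply on the activation.

| Hidden units | Known architecture | Unknown architecture |
|---|---|---|
| Threshold (Hancock *et al.*, 1994) | learnable | learnable |
| ReLU, hard tanh | **learnable at any depth** | **hard with one hidden layer** |
| Leaky ReLU | **hard** | **hard with one hidden layer** |
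| Logistic, tanh, softplus | **hard with one hidden layer** | **hard with one hidden layer** |

The lower bounds rest on cryptographic assumptions and allow arbitrary hypotheses. Their common idea is that one real-valued wire can carry two signals at different scales. The larger signal tests whether the copies agree, and the smaller computes a hard function. The algorithm rests on a property of ramps: queries can move any example to a point at which its label is a convex constraint on all the parameters at once.

Sections 2 and 3 give the definitions and the model, and Section 4 collects reductions. Section 5 treats known architectures and Section 6 unknown ones. Section 7 assembles the classification, and Section 8 lists what remains open.

## 2. Definitions

We write $[P]$ for the truth value, 0 or 1, of $P$. For a bit vector $z$, let $|z|$ be its number of ones and $\mathrm{val}(z)=\sum_i2^{i-1}z_i$.

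An *architecture* is a rooted tree whose leaves carry distinct input variables. Its *size* is its number of nodes, and its *hidden units* are the internal nodes other than the root. In a *$\sigma$-network* on this tree, a hidden unit whose children have outputs $o_c$ outputs $\sigma(b+\sum_c w_co_c)$. The root outputs $[\sum_c w_co_c\ge\theta]$. Each node has its own real parameters.

An affine function applied to the output of a unit can be absorbed by its parent. We therefore call $\sigma(s)$ and $a\sigma(bs+c)+d$ *equivalent* when $ab\neq0$. They give the same functions on every architecture.

For a nonempty closed interval $I$, possibly unbounded, let $\mathrm{clip}_I(s)$ be the point of $I$ nearest to $s$. A *ramp* is a function equivalent to some $\mathrm{clip}_I$. Affine functions, $\mathrm{ReLU}=\mathrm{clip}_{[0,\infty)}$, and hard tanh are ramps. The leaky ReLU $\max(s,as)$, $0<a<1$, is not.

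An activation is *admissible* if it is continuous, and is $C^\infty$ outside a finite set. *Piecewise linear* means continuous with finitely many affine pieces. A monotone activation has *no interior plateau* if it takes each value strictly between its infimum and supremum only once.

A *ridge union* with parameters $(d,T,k)$ is a function
$$g(x)=\bigvee_{j=1}^T[\ell_j(x)\in V_j],\qquad x\in\{0,1\}^d,$$
where each $\ell_j$ is an integer affine form mapping the cube into $\{0,\dots,k\}$, and the sets $V_j$ are arbitrary. The coefficients of $\ell_j$ lie in $[-k,k]$. We may increase $T$ and $k$ freely, and we take $k\ge3$ odd. A DNF formula with $T$ terms is a ridge union for any $k\ge d$. The function
$$p_0(x)=4\sum_j[\ell_j(x)\in V_j]-2\tag{1}$$
is a sum of $T$ univariate functions of the forms $\ell_j$. It is at least $2$ where $g=1$ and equals $-2$ where $g=0$.

## 3. The learning model and the assumptions

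We use the PAC model of Valiant (1984).

*Definition 1.* A class of networks is *learnable* if some algorithm, given $\epsilon$, $\delta$, a size bound $S$, examples from an arbitrary distribution, and membership queries, outputs with probability at least $1-\delta$ an efficiently evaluable hypothesis of error at most $\epsilon$. Its time must be polynomial in $S$, $1/\epsilon$, $1/\delta$, and the bit length of an example. The class is *learnable with known architecture* if this is possible when the algorithm also receives the target's tree.

Queries must lie in the instance domain, which is a product of sets of reals. Our algorithm queries only the *grid* of the sample, that is, the product of the sets of observed values. Our lower bounds use the domain $\{0,1\}^n$ and allow every query in it.

**LEMMA 1** (Blumer *et al.*, 1989; Goldberg and Jerrum, 1995). *A class with $O(S)$ real parameters, whose members are evaluated by $O(S)$ arithmetic operations and comparisons, has VC dimension $O(S^2)$. For any target, with probability at least $1-\delta$, every member consistent with*
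$$m=O\!\left(\frac{S^2\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$
*random examples has error at most $\epsilon$.*

For the lower bounds we assume that one-way functions secure against polynomial size circuits exist, together with one of the following.

**(D)** DNF formulas are not PAC learnable in polynomial time from examples alone.

**(L)** Learning with errors (Regev, 2009) is hard for some polynomially bounded modulus $q$ and some efficiently samplable integer noise $e$ with $|e|<q/8$. That is, for a random secret $s\in\mathbb Z_q^n$, polynomial size circuits cannot distinguish polynomially many pairs $(a,\,a\cdot s+e\bmod q)$, with $a$ uniform, from uniform pairs.

Assumption (D) follows from local pseudorandom generators of polynomial stretch (Daniely and Vardi, 2021, Theorem 3.1). It also follows from a subexponential form of learning with errors (Vardi, 2026, Corollary 3.3).

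## 4. Some preliminary reductions

A *clip network* has a weight $w_i$ for each leaf, finite bounds $l_v\le u_v$ for each hidden unit, and a threshold $\theta$. Its nodes compute
$$y_i=w_ix_i,\qquad y_v=\mathrm{clip}_{[l_v,u_v]}\Big(\sum_{c\text{ child of }v}y_c\Big),$$
and the root compares the sum of its children with $\theta$. Every node is a nondecreasing function of the leaf values $w_ix_i$.

**LEMMA 2.** *On any finite set of inputs, a nonoverlapping network whose hidden units are ramps or thresholds agrees with a clip network on the same tree.*

**Proof:** A threshold unit sees finitely many values, so a steep ramp can replace it. By equivalence, assume each hidden unit applies some $\mathrm{clip}_I$. Multiply the output of each node by the product $\pi$ of the weights on its path to the root. Since $\pi\,\mathrm{clip}_I(s)=\mathrm{clip}_{\pi I}(\pi s)$, this moves all weights to the leaves. The identity $\mathrm{clip}_I(s+b)=b+\mathrm{clip}_{I-b}(s)$ then moves all biases up into $\theta$. Finally, replace infinite endpoints by sufficiently distant finite ones. ■

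The next lemma supplies the hard classes. It combines arguments of Kearns and Valiant (1994), Klivans and Sherstov (2009), and Angluin and Kharitonov (1995).

**LEMMA 3.** *Under (D), DNF formulas are not learnable in polynomial time from examples and membership queries. Under (D) or (L), ridge unions are not learnable from examples and membership queries in time polynomial in $d,T,k,1/\epsilon,1/\delta$.*

**Proof:** First consider examples alone. Under (D) there is nothing to prove. Under (L), turn each pair $(a,b)$ into the instance $(a,b')$ with label $y$, where $y$ is a random bit and $b'=b+y\lfloor q/2\rfloor\bmod q$. For noisy linear pairs, $y$ is a function of the integer $b'-a\cdot s$. This is a ridge union in the bits of the instance, with $T=1$ and $k=O(nq^2)$. For uniform pairs, $y$ is independent of the instance. A learner would distinguish the two cases.

It remains to eliminate queries. One-way functions yield a deterministic, stateless signature scheme that is unforgeable under chosen message attack (Rompel, 1990; Goldreich, 2004). Generate keys with a polynomially large security parameter. Extend each instance $x$ to $x^+$ by appending its signature and the values of all gates of the verification circuit. Let $\Psi$ be the 3-DNF stating that some gate value is wrong or that the circuit rejects.

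If $g$ belongs to either class, so does $g\vee\Psi$, with polynomially larger parameters. Run a query learner for $g\vee\Psi$ on the extended examples. Answer 1 to a query that satisfies $\Psi$. Any other query contains a valid signature. Except with negligible probability, its $x$ part therefore occurred in an example, and its label is known. If the learner returns $h$, return $x\mapsto h(x^+)$. This learns $g$ without queries. ■

*Definition 2.* A *guard* consists of an injection $\varphi:\{0,1\}^d\to\{0,1\}^n$ and a boolean function $\gamma$ defined off its image. We require that $\varphi$, its inverse, membership in its image, and $\gamma$ be computable in polynomial time from the size parameters alone. The *guarded copy* of $g$ equals $g(x)$ at $\varphi(x)$ and equals $\gamma$ elsewhere.

Guarded copies resemble the slice functions of Berkowitz (1982), with the image of $\varphi$ as the slice.

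**LEMMA 4.** *Suppose the guarded copies of all functions in a class $\mathcal G$ are computed by $\sigma$-networks of polynomial size. If these networks are learnable, then $\mathcal G$ is learnable with membership queries. If their architecture is computable in polynomial time from the size parameters, learnability with known architecture suffices.*

**Proof:** Map examples through $\varphi$. Answer a query in the image by one query to $g$, and any other query by $\gamma$. Compose the resulting hypothesis with $\varphi$. ■

## 5. Learning nonoverlapping networks: Known architecture

### 5.1. *Ramps*

The output of a clip network is neither convex nor concave in its parameters. If we knew which units sit at their lower bound on a positive example, only minima and sums would remain, and the label would be a convex constraint. We obtain this knowledge by changing the example. The routine in figure 1 lowers whole subtrees while the label survives, much as one minimizes a positive example of a monotone DNF (Valiant, 1984). Its first step is taken from Hancock *et al.* (1994, Section 4).

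---

*Fit-Ramps*(tree, sample $M$)

1. For each variable $x_i$ in turn, query every current example with $x_i$ set to its least observed value. If no label changes, make this substitution throughout $M$ and call $x_i$ *frozen*. Otherwise record whether the target increases or decreases with $x_i$.
2. Let $\bot$ give each unfrozen variable its least observed value if the target increases with it, and its greatest otherwise. Let $\top$ give it the opposite extreme. Both keep the frozen values.
3. For each positive $a\in M$, set $b=a$ and visit the hidden units $v$, parents before children. Query $b$ with the variables below $v$ set as in $\bot$. If the answer is positive, keep this change to $b$ and *mark* $(a,v)$. For each negative $a$ do the same with $\top$, keeping changes that leave the answer negative.
4. Solve the following linear system in $w_i,l_v,u_v,\theta$ and one auxiliary variable $p_{av}$ for each example and hidden unit. For a leaf $i$, the symbol $p_{ai}$ means $w_ia_i$. Sums run over the children of the node in question. Require $l_v\le u_v$, require $w_i=0$ for frozen $x_i$, and require:

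| | $a$ positive | $a$ negative |
|---|---|---|
| $(a,v)$ marked | $p_{av}=l_v$ | $p_{av}=u_v$ |
| $(a,v)$ unmarked | $p_{av}\le u_v,\ \ p_{av}\le\sum_c p_{ac}$ | $p_{av}\ge l_v,\ \ p_{av}\ge\sum_c p_{ac}$ |
| root | $\sum_c p_{ac}\ge\theta$ | $\sum_c p_{ac}\le\theta-1$ |

5. Return the clip network $(w,l,u,\theta)$.

*Figure 1.* Routine *Fit-Ramps*.

---

**LEMMA 5.** *If the target $f$ has ramp or threshold hidden units, the system in Fit-Ramps is feasible, and every solution is consistent with the sample.*

**Proof:** Take any solution, and let $y_v$ be the node values of the network it defines. For positive $a$ we have $p_{av}\le y_v(a)$ by induction from the leaves, because $\mathrm{clip}_{[l,u]}(s)$ is at least both $l$ and $\min(u,s)$. The root constraint shows that $a$ is classified positive. Negative examples are symmetric. The hypothesis ignores frozen variables, so it also fits the original sample.

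For feasibility, represent $f$ on the grid by a clip network, using Lemma 2. Step 1 finds the sign of $w_i$ for every unfrozen variable. From now on the frozen variables are constants. Absorb them as biases, so that their weights become zero. Then $\bot$ minimizes and $\top$ maximizes every leaf value on the grid.

If $s_0\le s\le s_1$, clipping $s$ to $I$ has the same effect as clipping it to $[\mathrm{clip}_I(s_0),\mathrm{clip}_I(s_1)]$. We may therefore assume
$$l_v=y_v(\bot),\qquad u_v=y_v(\top).$$
Scale all parameters so that the root's sum is at most $\theta-1$ at every negative grid point.

Let $a$ be positive, let $b$ be its final version in step 3, and put $p_{av}=y_v(b)$. Hidden descendants of marked units are marked, because their tests change nothing. Hence a leaf whose parent is unmarked, or is the root, has the same value in $a$ and $b$. The root constraint holds since $f(b)=1$. If $(a,v)$ is marked, then $y_v(b)=y_v(\bot)=l_v$.

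Suppose $(a,v)$ is unmarked. Lowering the variables below $v$ gave a negative point when $v$ was visited. Leaf values have only decreased since then, so lowering these variables in $b$ also gives a negative point. They affect the output only through $y_v$, and $b$ is positive. Thus $y_v(b)>l_v$, which implies
$$y_v(b)=\min\Big(u_v,\sum_cy_c(b)\Big).$$
Both constraints for $(a,v)$ follow. Negative examples are again symmetric. ■

### 5.2. *Smooth activations*

A non-polynomial activation yields powers of linear forms through differences in its weights, as in Leshno, Lin, Pinkus, and Schocken (1993). We take divided differences at geometrically spaced points. Their coefficients then have widely separated magnitudes, so the same units also test the copies for agreement.

**LEMMA 6.** *Suppose $\sigma$ is $C^\infty$ on an open interval on which it is not a polynomial of degree less than $k$. Let $r=Tk(k+1)$. For a suitable guard, the guarded copy of every $(d,T,k)$ ridge union is computed by a $\sigma$-network with one hidden layer of $r+1$ units, each reading its own fixed block of $d$ inputs. For $\sigma=\tanh$, the parameters are rationals of polynomial bit length.*

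**Proof:** The polynomials $(y+i)^k$, $0\le i\le k$, span the polynomials of degree at most $k$. By interpolation, (1) is therefore a rational combination of $J=T(k+1)$ $k$th powers of affine forms, with coefficients of polynomial bit length. Since $k$ is odd, we can absorb each coefficient by taking its real $k$th root. Rounding the roots to polynomially many bits changes the sum by at most 1. We obtain rational affine forms $\psi_0,\dots,\psi_{J-1}$ such that $p=\sum_j\psi_j^k$ is at least 1 where $g=1$ and at most $-1$ where $g=0$. Let the integer $U\ge1$ bound every $|\psi_j|$ on the cube.

There is a subinterval on which $\sigma^{(k)}\ne0$, and $\sigma'$ cannot vanish identically on it. After negating $\sigma$ if necessary, choose $t$ and an integer $A\ge1$ such that on $[t-1/A,\,t+1/A]$,
$$1/A\le\sigma'\le A,\qquad|\sigma^{(k)}|\ge1/A,\qquad|\sigma^{(k+1)}|\le A.$$
If $\sigma^{(k)}$ is negative there, negate all the $\psi_j$, and hence $p$.

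Put $B=2^d$ and $s(z)=t+\mathrm{val}(z)/(2AB)$. For $z\ne x$, the difference $\sigma(s(z))-\sigma(s(x))$ has the sign of $\mathrm{val}(z)-\mathrm{val}(x)$. Its magnitude lies between $1/(2A^2B)$ and $1/2$.

Let $R=2^{k+1}rA^2B$. For $0\le j<J$, set $\rho_{j0}=0$ and $\rho_{ji}=R^{jk+i}$ for $1\le i\le k$. Define
$$\beta_{ji}=\prod_{0\le i'\le k,\ i'\ne i}\frac1{\rho_{ji}-\rho_{ji'}}.$$
Each difference is a nonzero integer whose magnitude is between one half and one times the larger of its two terms. So for $i\ge1$, the sign of $\beta_{ji}$ is $(-1)^{k-i}$, we have $|\beta_{ji}|\le1$, and
$$R^{-E_{ji}}\le|\beta_{ji}|\le2^kR^{-E_{ji}},\qquad E_{ji}=jk^2+i^2+\sum_{i'=i+1}^ki'.$$
Here $E_{j,i+1}-E_{ji}=i$ and $jk^2<E_{ji}\le(j+1)k^2$. Thus the integers $E_{ji}$ increase strictly in lexicographic order and are at most $Jk^2$.

The inputs are a block $x$ and $r=Jk$ blocks $z^{ji}$. The map $\varphi$ sets every block to $x$. The network outputs $[N\ge0]$, where
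$$N=\sum_{j=0}^{J-1}\sum_{i=1}^k\beta_{ji}\Big(\sigma\big(s(z^{ji})+\eta\rho_{ji}\psi_j(z^{ji})\big)-\sigma\big(s(x)\big)\Big).\tag{2}$$
The terms $\sigma(s(x))$ combine into one hidden unit, so there is no overlap. Choose $\eta$ so that
$$\Delta:=\eta R^{Jk}U=\frac1{2rA^2U^kR^{Jk^2+1}}.$$
Every perturbation in (2) has magnitude at most $\Delta\le1/(2A)$. All arguments therefore lie in the chosen interval.

*Off the image of $\varphi$.* Let $(j,i)$ be the first index with $z^{ji}\ne x$, and write $E=E_{ji}$. First replace $\eta$ by 0. Earlier terms of (2) vanish, and this term has magnitude at least $R^{-E}/(2A^2B)$. Later terms total at most
$$r2^{k-1}R^{-E-1}=R^{-E}/(4A^2B).$$
So this term determines the sign of the sum, whose magnitude is at least $R^{-E}/(4A^2B)\ge R^{-Jk^2-1}$. Restoring $\eta$ changes the sum by at most $rA\Delta\le\frac12R^{-Jk^2-1}$. The output is thus
$$\gamma=\big[(-1)^{k-i}(\mathrm{val}(z^{ji})-\mathrm{val}(x))>0\big],$$
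which does not depend on $g$.

*On the image of $\varphi$.* Since $\sum_{i=0}^k\beta_{ji}=0$, the inner sum in (2) is the $k$th divided difference of $\rho\mapsto\sigma(s(x)+\eta\rho\psi_j(x))$ at $\rho_{j0},\dots,\rho_{jk}$. The mean value theorem for divided differences gives points $\xi_j\in[0,\rho_{jk}]$ with
$$k!\,\eta^{-k}N=\sum_j\psi_j(x)^k\,\sigma^{(k)}\big(s(x)+\eta\xi_j\psi_j(x)\big).$$
This differs from $\sigma^{(k)}(s(x))\,p(x)$ by at most $JU^kA\Delta\le1/(2A)$. That product is at least $1/A$ if $g(x)=1$ and at most $-1/A$ otherwise. The output is therefore $g(x)$.

For tanh take $t=0$. The $m$th derivative is $P_m(\tanh s)$, where $P_0(y)=y$ and $P_{m+1}=(1-y^2)P_m'$. By induction the absolute coefficients of $P_m$ sum to at most $2^mm!$. For odd $k$, the value $\tanh^{(k)}(0)$ is a signed tangent number, hence a nonzero integer. Thus $A=2^{k+2}(k+1)!$ works, and all parameters have polynomial bit length. ■

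### 5.3. *Activations with two slopes*

A piecewise linear activation has no higher derivatives to exploit. Two nonzero slopes, however, let an input bit multiply a signal without erasing it.

**LEMMA 7.** *Let $\sigma$ be piecewise linear, with two nonzero slopes of different magnitudes. There are constants $\alpha,\kappa\ge2$ with the following property. Let $e_1,\dots,e_D\in\{1,\dots,E\}$, and let $C_1,\dots,C_D>0$ satisfy $C_t\ge2\kappa^E\alpha^{DE}C_{t+1}$. Then on boolean inputs,*
$$V(y)=\sum_{t=1}^DC_t\,\alpha^{e_1y_1+\dots+e_ty_t}$$
*is an affine function of the output of a nonoverlapping cascade of $O(DE)$ $\sigma$-units. The shape of the cascade depends only on $D$ and $E$.*

**Proof:** Choose points $t_0,t_1$ inside the two pieces, with $t_1$ in the steeper one and $\sigma(t_0)\ne\sigma(t_1)$. The equivalent activation
$$s\mapsto\frac{\sigma(t_0+(t_1-t_0)s)-\sigma(t_0)}{\sigma(t_1)-\sigma(t_0)}$$
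fixes 0 and 1 and is affine near each. Some fixed even iterate $\tau$ of it has positive slopes $b_0,b_1$ at these points, with $\alpha=b_1/b_0\ge2$. Suppose $\tau$ is affine within distance $\epsilon_0\le1$ of each point, and put $\kappa=\max(1,b_1)/(b_0\epsilon_0)$.

We first compute $\alpha^{ey}(C+v)$ from a bit $y$ and a real $v$, where $1\le e\le E$ and $|v|\le C\kappa^{-E}$. Put $\eta=1/((\alpha^e-1)Cb_0^e)$. Then $|\eta v|\max(1,b_1)^e\le\epsilon_0$. Applying $\tau$ to $y+\eta v$ a total of $e$ times therefore stays in the affine neighborhood of $y$, and gives
$$y+\eta b_0^e\alpha^{ey}v.$$
Multiplying by $(\alpha^e-1)C$ and adding $C$ gives $\alpha^{ey}(C+v)$. Pad the chain to exactly $E$ copies of $\tau$ by scaling the value into an affine piece and back.

Now use Horner's rule: $V=V_1$, where $V_{D+1}=0$ and $V_t=\alpha^{e_ty_t}(C_t+V_{t+1})$. Each step is of the kind just built, since for $t<D$,
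$$0\le V_{t+1}\le2\alpha^{DE}C_{t+1}\le C_t\kappa^{-E}.\qquad■$$

The terms of $V$ will depend on the target, so the root cannot compare them with fixed reference values. We instead let the cascades test one another, using induction over intervals of variables.

**LEMMA 8.** *Let $\sigma$ be as in Lemma 7. For a suitable guard, the guarded copies of all $(d,T,k)$ ridge unions are computed by $\sigma$-networks on one architecture, constructible in polynomial time. If $\sigma$ has rational pieces, the parameters are rationals of polynomial bit length.*

**Proof:** The numbers $\alpha^0,\dots,\alpha^k$ are distinct. By the Vandermonde determinant, the functions $y\mapsto\alpha^{cy}$, $0\le c\le k$, span all functions on $\{0,\dots,k\}$. Hence (1) is a combination of $J=T(k+1)$ functions $\alpha^{e\cdot x}$ with integer exponents in $[-k^2,k^2]$. Multiply it by $\alpha^{(2k^2+1)\sum_iix_i}\ge1$. The result is
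$$p(x)=\sum_{h=1}^Jc_h\,\alpha^{e^h\cdot x},\qquad1\le e^h_1<\dots<e^h_d\le E:=(2k^2+1)(d+1).\tag{3}$$
It is positive where $g=1$ and negative where $g=0$.

The inputs are $x_1,\dots,x_d$ and, for each $h$ and each $1\le i\le j\le d$, two bits $y_{hij}$ and $z_{hij}$. The map $\varphi$ gives them their *correct* values $y_{hij}=x_j$ and $z_{hij}=x_i$. Define
$$X_{hij}=\alpha^{\sum_{t=i}^je^h_tx_t},\qquad Y_{hij}=\alpha^{\sum_{t=i}^je^h_ty_{hit}},\qquad Z_{hij}=\alpha^{\sum_{t=i}^je^h_tz_{htj}}.$$
We use the following *checks*, each of which *owns* one or two variables:

- $Y_{hii}-X_{hii}$ owns $y_{hii}$.
- $X_{hii}-Z_{hii}$ owns $z_{hii}$.
- For $i<j$, $Y_{hij}-Z_{hij}$ owns $y_{hij}$ and $z_{hij}$.

List the checks as $\Delta_1,\dots,\Delta_Q$ in a fixed order of nondecreasing $j-i$. Every $y$ or $z$ variable occurring in a check is owned by that check or by an earlier one.

Put $G=\alpha^{dE}$, $c=1+\sum_h|c_h|$, and $R=8cG\kappa^E$. The network outputs $[N\ge0]$, where
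$$N=\sum_{q=1}^QR^{Q+1-q}\Delta_q+\sum_hc_hY_{h1d}.$$

*The architecture.* For fixed $h,i$, the coefficients of $Y_{hii},\dots,Y_{hid}$ in the first sum are powers of $R$ with strictly decreasing positive exponents. The second sum changes at most the last of them, by a factor in $[1/2,3/2]$. Consecutive ratios are thus at least $2R/3\ge2\kappa^EG$. By Lemma 7, one cascade on $y_{hii},\dots,y_{hid}$ computes these terms. Likewise, for fixed $h,j$, one negated cascade on $z_{hjj},\dots,z_{h1j}$ computes the terms in $Z_{hjj},\dots,Z_{h1j}$. Each $X_{hii}$ is affine in the bit $x_i$, so one edge from $x_i$ to the root supplies all these terms. No variable is read twice.

*The output.* On the image of $\varphi$, all checks vanish and $N=p(x)$. The output is $g(x)$.

Off the image, let $\Delta_q$ be the first check that owns an incorrect variable. All earlier checks vanish, and the variables of $\Delta_q$ that it does not own are correct. If it has $i=j$, its sign is that of $y_{hii}-x_i$ or of $x_i-z_{hii}$, according to its type. If it has $i<j$, then
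$$\Delta_q=X_{hij}\Big(\alpha^{e^h_j(y_{hij}-x_j)}-\alpha^{e^h_i(z_{hij}-x_i)}\Big).$$
By (3), $e^h_j>e^h_i>0$. So $\Delta_q$ has the sign of $y_{hij}-x_j$ if that is nonzero, and otherwise the sign of $x_i-z_{hij}$. In every case $\Delta_q\ne0$, and its sign is computable without knowing $g$.

A nonzero check is a difference of distinct powers of $\alpha$ in $[1,G]$, so its magnitude lies in $[1,G]$. The terms of $N$ after the $q$th therefore total at most
$$G(2R^{Q-q}+c)<R^{Q+1-q}.$$
Hence $N$ has the sign of $\Delta_q$, and this sign defines $\gamma$.

If $\sigma$ has rational pieces, take $t_0,t_1,\epsilon_0$ rational. The $c_h$ then solve rational linear systems of polynomial size, and every exponent above is polynomially bounded. This gives the bound on bit length. ■

## 6. Learning nonoverlapping networks: Unknown architecture

### 6.1. *One hidden layer*

By Lemma 5, any hardness for ramps must come from the architecture. We encode a DNF formula in the choice of which inputs pass through a hidden unit.

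**LEMMA 9.** *Let $\sigma$ be piecewise linear and not affine. For a suitable guard, the guarded copy of every DNF with $d$ variables and $T$ nonempty terms is computed by a $\sigma$-network with one hidden layer of $T$ units. If $\sigma$ has rational pieces, the parameters are rationals of polynomial bit length.*

**Proof:** Take a breakpoint, with left slope $a_-$ and right slope $a_+\ne a_-$. Reflecting the argument if necessary, assume $|a_+|\ge|a_-|$. On any prescribed bounded range, $\sigma$ is equivalent to a function $\tau$ with $\tau(s)=s$ for $s\ge0$ and $\tau(s)=(a_-/a_+)s$ for $s\le0$. Put $c=1-a_-/a_+\in(0,2]$. For every nonnegative integer $s$ in the range we need,
$$\tau(s-1)+1=s+c\,[s=0].\tag{4}$$

Let $\hat x=(x_1,\dots,x_d,1-x_1,\dots,1-x_d)$. Term $j$ is true exactly when $\hat x$ vanishes on a certain set $A_j$ of coordinates. The inputs are $x$ and blocks $z^1,\dots,z^T\in\{0,1\}^{2d}$, and $\varphi(x)=(x,\hat x,\dots,\hat x)$. The integer affine form
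$$H=\sum_{j=1}^T4^{d(j-1)}\big(\mathrm{val}(z^j)-\mathrm{val}(\hat x)\big)$$
vanishes exactly on the image of $\varphi$, because each difference has magnitude less than $4^d$. Put $\gamma=[H>0]$.

Begin with a root whose weighted sum is $(2T+1)H$. Every $z$ variable has a positive integer weight. For each $j$, route the partial sum over the variables $z^j_i$, $i\in A_j$, through a unit computing (4). The root's sum becomes
$$(2T+1)H+c\cdot\#\{j:z^j\text{ vanishes on }A_j\}.$$
Compare it with $c$. If $H\ge1$, the sum is at least 3. If $H\le-1$, it is at most $-1$. If $H=0$, it reaches $c$ exactly when some term is true. ■

### 6.2. *Small weights*

The constructions so far use weights of exponentially different magnitudes. For ReLU, a second hidden layer makes this unnecessary.

**LEMMA 10.** *If ReLU networks with two hidden layers and polynomially bounded integer parameters are learnable, then DNF formulas are learnable with membership queries.*

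**Proof:** Add the $d$ terms $x_i\wedge\neg x_i$ to the target DNF $g$, and let $T$ be the resulting number of terms, all taken nonempty. Give each of the $2d$ literals a *pool* of $TL$ inputs, with $L$ chosen below. The encoding $\varphi(x)$ fills a pool with zeros if its literal is true, and with ones otherwise. Split each pool uniformly at random into $T$ numbered *blocks* of size $L$.

Put $K=(T+1)(dT+1)$. Each block $P$ feeds a unit
$$y_P=\mathrm{ReLU}\big(K|z_P|-(T+1)\big)=K|z_P|-(T+1)[z_P\ne0].$$
Term $j$ has a unit $\mathrm{ReLU}(\sum y_P-1)$, summing over the $j$th block of each of its literals. The term units and all unused block units feed the root with weight 1. By (4), a suitable threshold makes the output
$$\big[K(|z|-dTL)-(T+1)(\nu-dT)+\mu\ge1\big].$$
Here $\nu\le2dT$ counts the nonzero blocks, and $\mu\le T$ counts the terms whose blocks are all zero.

We simulate a query $z$ as follows.

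1. If $|z|\ne dTL$, answer $[|z|>dTL]$. This is correct by the choice of $K$.
2. If $|z|=dTL$ and every pool is constant, then $\nu=dT$ and exactly $d$ pools are zero. If $z=\varphi(x)$, answer $g(x)$. Otherwise two complementary pools are zero, an added term fires, and the correct answer is 1.
3. If $|z|=dTL$ and some pool is not constant, answer 0. This is correct unless every block is constant, since otherwise $\nu>dT$.

The simulated examples and answers do not depend on the random blocks. Neither, then, do the simulated queries. A wrong answer requires a fixed nonempty proper subset of a pool to be a union of blocks. Such a subset must have size $jL$ with $0<j<T$, and the probability is then
$$\binom Tj\Big/\binom{TL}{jL}\le\binom Tj^{1-L}\le2^{1-L}.$$
The learner makes a number of queries polynomial in $d,T,L,1/\epsilon,1/\delta$. A polynomially large $L$ therefore makes all answers correct with probability at least $1-\delta/2$. Run the learner with confidence parameter $\delta/2$, and compose its hypothesis with $\varphi$. ■

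## 7. Main theorems and analysis

**THEOREM 1.** *Nonoverlapping networks of any depth, with any mixture of ramp and threshold hidden units, are learnable with known architecture. For a tree of size $S$, the algorithm uses*
$$m=O\!\left(\frac{S^2\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$
*examples, at most $Sm$ membership queries, all in the grid of the sample, and one linear program with $O(Sm)$ variables and constraints.*

**Proof:** Run *Fit-Ramps* on $m$ examples. It makes one query for each example and each node other than the root. By Lemma 5 it returns a consistent clip network, to which Lemma 1 applies. The coefficients of the linear program come from the sample and from $\{0,\pm1\}$. It is therefore solvable in polynomial time (Karmarkar, 1984), whatever the precision of the target's weights. ■

The hypothesis can be written as a nonoverlapping ReLU network, because
$$\mathrm{clip}_{[l,u]}(s)=u-\mathrm{ReLU}\big(u-l-\mathrm{ReLU}(s-l)\big).$$

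**THEOREM 2.** *Assume one-way functions exist, as in Section 3. The following hold on boolean inputs.*

*(a) Under (D) or (L), if $\sigma$ is $C^\infty$ and not a polynomial on some open interval, then $\sigma$-networks with one hidden layer are not learnable, even with known architecture.*

*(b) Under (D) or (L), if $\sigma$ is piecewise linear with two nonzero slopes of different magnitudes, then $\sigma$-networks are not learnable, even with known architecture.*

*(c) Under (D), if $\sigma$ is piecewise linear and not affine, then $\sigma$-networks with one hidden layer are not learnable. Neither are ReLU networks with two hidden layers and polynomially bounded integer parameters.*

*For tanh, the logistic function, and piecewise linear activations with rational pieces, these statements hold even if the learner may take time polynomial in the bit length of the target.*

**Proof:** Combine Lemmas 3 and 4 with Lemma 6 for (a), Lemma 8 for (b), and Lemmas 9 and 10 for (c). The last statement follows from the bounds on bit length and the equivalence of the logistic function to tanh. ■

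**THEOREM 3.** *Assume one-way functions and (D), and let $\sigma$ be admissible.*

*(a) Nonoverlapping $\sigma$-networks are learnable if and only if $\sigma$ is affine.*

*(b) If $\sigma$ is monotone with no interior plateau, they are learnable with known architecture if and only if $\sigma$ is a ramp.*

**Proof:** For affine $\sigma$, the network computes a single perceptron, which linear programming learns. Theorem 1 handles ramps with known architecture.

For the converses, remove finitely many points so that $\sigma$ is smooth on each remaining open interval. If it is not a polynomial on one of them, Theorem 2(a) applies.

Suppose it is a polynomial of degree at least 2 on one of them, and take a bounded open subinterval $I$. Form a chain of $\lceil\log_2k\rceil$ units, joined by nonconstant affine maps that keep each argument in $I$. On $I$ the chain computes a polynomial of degree at least $k$. Use it as the activation in Lemma 6. Lemmas 3 and 4 again give hardness with known architecture.

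In the remaining case $\sigma$ is piecewise linear. Part (a) follows from Theorem 2(c). For (b), learnability forces all nonzero slopes to have the same magnitude, by Theorem 2(b). Monotonicity makes them equal. With no interior plateau, $\sigma$ is then a ramp. ■

For ReLU networks, the queries in Theorem 1 are as necessary as the architecture. Giving each term of a DNF its own copy of all the variables produces a ReLU network on a fixed tree. Under (D), such networks cannot be learned from examples alone.

## 8. Conclusion

The absence of overlap does not by itself make a network learnable with queries. The theorem of Hancock, Golea, and Marchand extends to no admissible activation other than the affine ones. For ramps, the whole difficulty lies in the architecture. For sigmoids and leaky rectifiers, it persists when the architecture is given.

The lower bounds concern worst-case distributions and queries that respect a boolean domain. They do not address learners that may assign fractional values to boolean attributes.

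With known architecture, the admissible activations that we leave undecided are the piecewise linear non-ramps whose nonzero slopes all have one magnitude, such as $|s|$ and soft thresholding. We also leave open leaky ReLU networks of known architecture and constant depth, since Lemma 8 uses polynomial depth. Among discontinuous activations, the natural next case is a monotone staircase with three levels and an unknown architecture.

## References

Angluin, D., Hellerstein, L., and Karpinski, M. (1993). Learning read-once formulas with queries. *Journal of the ACM,* 40, 185–210.

Angluin, D. and Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences,* 50, 336–355.

Berkowitz, S. (1982). *On some relationships between monotone and non-monotone circuit complexity* (Technical report). University of Toronto.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM,* 36, 929–965.

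Bshouty, N.H., Hancock, T.R., and Hellerstein, L. (1995a). Learning arithmetic read-once formulas. *SIAM Journal on Computing,* 24, 706–735.

Bshouty, N.H., Hancock, T.R., and Hellerstein, L. (1995b). Learning boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences,* 50, 521–542.

Chen, S., Gollakota, A., Klivans, A.R., and Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.

Chen, S., Klivans, A.R., and Meka, R. (2021). Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.

Daniely, A. and Granot, E. (2021). An exact poly-time membership-queries algorithm for extraction a three-layer ReLU network. arXiv:2105.09673.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. arXiv:2101.08303.

Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning,* 18, 131–148.

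Goldreich, O. (2004). *Foundations of Cryptography, Volume II.* Cambridge University Press.

Hancock, T.R., Golea, M., and Marchand, M. (1994). Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning,* 16, 161–183.

Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica,* 4, 373–395.

Kearns, M., Li, M., Pitt, L., and Valiant, L. (1987). On the learnability of boolean formulae. *Proceedings of the 19th ACM Symposium on Theory of Computing* (pp. 285–295).

Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning boolean formulae and finite automata. *Journal of the ACM,* 41, 67–95.

Klivans, A.R. and Sherstov, A.A. (2009). Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences,* 75, 2–12.

Leshno, M., Lin, V.Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks,* 6, 861–867.

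Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM,* 56(6), Article 34.

Rompel, J. (1990). One-way functions are necessary and sufficient for secure signatures. *Proceedings of the 22nd ACM Symposium on Theory of Computing* (pp. 387–394).

Schmitt, M. (1999). On the sample complexity for nonoverlapping neural networks. *Machine Learning,* 37, 131–141.

Valiant, L.G. (1984). A theory of the learnable. *Communications of the ACM,* 27, 1134–1142.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
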